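# Zero Loss, Wrong Limit: An Angle Criterion for Wide Physics-Informed Neural Networks with Mixed Boundary Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A physics-informed neural network (PINN) is called consistent if training sends its population loss to zero. We show that a consistent PINN can converge to a wrong function, even for Poisson's equation with a smooth source. We consider mixed Dirichlet–Neumann conditions on a polygon, and gradient flow on the standard loss for two-layer tanh and ReLU$^k$ networks ($k\ge4$) in the neural tangent kernel regime. The method is consistent on every polygon. If the polygon is simply connected and the Dirichlet boundary is one arc, the network converges to the solution for all smooth sources if and only if an explicit inequality between corner angles holds; the case of equality is left open. Barring ties between corners, we also identify the limit. When the inequality is reversed, training generically removes a true corner singularity and creates a false, unbounded one at another corner. On prisms over certain such polygons, the infinite-width flow is unbounded in $L^2$ for generic smooth sources while its loss tends to zero. On polygons, sampling the Dirichlet edges from the arcsine law restores convergence.

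## 1 Introduction

Steady heat conduction, electrostatics and antiplane elasticity all lead to the mixed problem

$$\mathcal Lu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad \partial_nu=0\ \text{ on }\Gamma_N, \tag{1}$$

whose model case is $\mathcal L=\Delta$. Let $u^*$ be its weak solution. A PINN [18] approximates $u^*$ by descending a sampled version of the *population loss*

$$L(u)=\int_\Omega|\mathcal Lu-f|^2+\mu_D\int_{\Gamma_D}|u|^2+\mu_N\int_{\Gamma_N}|\partial_nu|^2, \tag{2}$$

with fixed weights $\mu_D,\mu_N>0$.

Cheng, Chen and Lin [4] asked when a trained PINN converges to $u^*$. For the Dirichlet problem on a smooth domain they answered in two steps. First, the loss of a wide network tends to zero exactly when $u^*$ can be approximated, in the distance defined by the loss, from the reproducing kernel Hilbert space (RKHS) of the neural tangent kernel (NTK) [13]. Second, the loss bounds the $L^2$ error.

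A stability estimate like the second step also underlies the convergence results in [1, 14, 17]; see [19] for training on nonlinear equations. For mixed conditions, such estimates are known to depend on the angle at which $\Gamma_D$ meets $\Gamma_N$ [2]. When they fail, functions far from each other can all have arbitrarily small loss, and the training algorithm must choose among them.

*Question: If the loss tends to zero but does not control the error, which function does the PINN learn?*

The known failures of PINNs, summarized in Table 1, have other causes. Hu, Jin and Zhou [12] study (1) on polygons and prisms, and address the poor accuracy of standard PINNs by adding singular functions to the network. In classical numerical analysis, nodal finite elements for Maxwell's equations can converge to a wrong limit on nonconvex domains [7], because their closure misses the solution. In our setting the solution *is* approximable with vanishing loss.

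### 1.1 Our contributions

Our main theorem (**Theorem 3.2**) gives a selection rule for physics-informed kernel gradient flow on polygons. **Theorem 5.3** carries it over to wide two-layer networks trained on finitely many noisy samples with early stopping. The rule does not depend on $\mu_D$ or $\mu_N$.

(1) Call a vertex $P$ a *critical junction* if $\Gamma_D$ and $\Gamma_N$ meet there at an angle $\omega_P\ge\pi$. Call a vertex $Q$ a *notch* if two Neumann edges meet there at an angle $\omega_Q>\pi$. For $f\in H^1(\Omega)$, the wide tanh PINN converges to $u^*$ if

$$\frac{\pi}{\omega_P}+\frac{2\pi}{\omega_Q}>2\qquad\text{for every critical junction }P\text{ and every notch }Q. \tag{3}$$

This includes polygons on which the loss does not control the error.

(2) Let $\mathcal L=\Delta$, let $\Omega$ be simply connected, and let $\Gamma_D$ be one arc. If (3) is strictly reversed for some pair, convergence to $u^*$ fails for every smooth source outside a proper linear subspace (**Corollary 3.5**). In an explicit example the limit is unbounded and differs from $u^*$ at every interior point.

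(3) On the prism over such a polygon with exactly one critical junction, the kernel gradient flow is unbounded in $L^2$ for generic smooth sources (**Theorem 3.7**).

(4) On every polygon, arcsine sampling of the Dirichlet edges removes the failure (**Proposition 5.4**).

| Work | Setting | Obstruction |
|---|---|---|
| This paper | Poisson's equation, mixed conditions | The loss tends to zero, but training selects another limit |
| [4] | Punctured circle | The loss has a positive infimum |
| [8] | Finitely many samples | Overfitting |
| [16] | Discontinuous coefficients | The residual describes a different equation |
| [9] | Nonlinear equations | Spurious critical points, a positive infimum, or inadmissible solutions |
| [20] | Hamilton–Jacobi–Bellman equations | Functions with small loss and large error exist |

Table 1: Failure mechanisms for residual minimization.

*Remark* 1.1. (**Terminology**) As in [4], *consistency* means that the population loss tends to zero. *Convergence* refers to the function itself, in $L^2(\Omega)$.

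## 2 Background

### 2.1 Mixed problems on polygons

A *polygon* is a bounded connected Lipschitz domain $\Omega\subset\mathbb R^2$ whose boundary consists of finitely many segments, called edges. Its angles lie in $(0,2\pi)$, and the angle $\pi$ is allowed. Each edge belongs to $\Gamma_D$ or to $\Gamma_N$, and $\Gamma_D\neq\emptyset$.

We take $\mathcal L=\Delta-V$ with $0\le V\in C^\infty(\bar\Omega)$. For $f\in L^p(\Omega)$ with $p>1$, problem (1) has a unique weak solution $u^*=\mathcal Gf\in H^1(\Omega)$.

Put $Au=(\mathcal Lu,\,u|_{\Gamma_D},\,\partial_nu|_{\Gamma_N})$, normed so that $L(u)=\|Au-(f,0,0)\|^2$. The operator $A$ is bounded on $H^2(\Omega)$.

### 2.2 Corner singularities

At a vertex $j$ with angle $\omega_j$ we use polar coordinates $z=re^{i\varphi}$, $0<\varphi<\omega_j$. A *junction* is a vertex where the boundary condition changes; there $\varphi$ is measured from the Neumann edge.

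The *exponents* of $j$ are the numbers $(n-\frac12)\pi/\omega_j$ at a junction and $n\pi/\omega_j$ otherwise, for $n\ge1$. The smallest is denoted by $\alpha_j$.

Fix $\rho>0$ so small that the sets $\Omega\cap\{r<2\rho\}$ are disjoint sectors. Let $\chi(r)$ be a smooth cutoff equal to $1$ for $r\le\rho/2$ and to $0$ for $r\ge\rho$. For real $a$, set $S_{j,a}=\chi\operatorname{Im}z^a$ if both edges at $j$ are Dirichlet, and $S_{j,a}=\chi\operatorname{Re}z^a$ otherwise.

**Theorem 2.1.** ([10, Sections 4.4 and 5.1]) *Let $i\in\{0,1\}$ and $1<p<2$, and assume that $\Lambda=i+2-2/p$ is not an exponent. For $f\in W^{i,p}(\Omega)$ there is a unique decomposition*

$$\mathcal Gf=u_0+\sum_j\sum_{\lambda<\Lambda,\ \lambda\ne1}b_{j,\lambda}S_{j,\lambda},\qquad \|u_0\|_{W^{i+2,p}}+\sum|b_{j,\lambda}|\le C\|f\|_{W^{i,p}},$$

*where $\lambda$ runs over the exponents of $j$.*

No logarithms occur, because $\Lambda<2$ and the boundary data vanish. The case $V\neq0$ follows from the case $V=0$ by moving $Vu$ to the right-hand side.

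### 2.3 Spurious solutions

Let $\mathcal P$ be the set of critical junctions and $\mathcal Q$ the set of notches. Then $\alpha_P\in(\frac14,\frac12]$ for $P\in\mathcal P$ and $\alpha_Q\in(\frac12,1)$ for $Q\in\mathcal Q$. The numbers $\alpha_P$ are the only exponents that do not exceed $\frac12$. Define

$$\psi_P=S_{P,-\alpha_P}-\mathcal G\mathcal LS_{P,-\alpha_P},\qquad \mathcal Z=\operatorname{span}\{\psi_P:P\in\mathcal P\}. \tag{4}$$

These are classical dual singular functions [10]. Each solves $\mathcal L\psi_P=0$ and satisfies the homogeneous boundary conditions on the open edges. It belongs to $L^2$, but it is unbounded at $P$ and has infinite energy.

Fix $p_0\in(\frac65,\frac43)$ admissible in Theorem 2.1 for $i=1$. Then $\mathcal LS_{P,-\alpha_P}\in W^{1,p_0}$ and $W^{3,p_0}\subset H^{7/3}\subset C^1(\bar\Omega)$. Hence, for $f\in H^1$, every $w\in u^*+\mathcal Z$ has the form

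$$w=w_0+\sum_{P\in\mathcal P}c_P(w)\,S_{P,-\alpha_P}+\sum_j\sum_{\lambda<3/2,\ \lambda\neq1}b_{j,\lambda}S_{j,\lambda},\qquad w_0\in H^{7/3}(\Omega). \tag{5}$$

For a notch we put $c_Q(w)=b_{Q,\alpha_Q}$, the *stress intensity factor*. With $a_P=-\alpha_P$ and $a_Q=\alpha_Q$, the number $c_j(w)$ is the coefficient of $S_{j,a_j}$ for every $j\in\mathcal P\cup\mathcal Q$. The true solution is the unique element of $u^*+\mathcal Z$ on which all the $c_P$ vanish.

### 2.4 Networks and kernel gradient flow

We use the two-layer network of [4],

$$\hat u_\theta(x)=b_0+\frac1{\sqrt{2m}}\sum_{i=1}^{2m}a_i\,\sigma(w_i\cdot x+b_i). \tag{6}$$

Initially $b_0=0$, the triples $(a_i,w_i,b_i)$ with $i\le m$ are independent standard Gaussian vectors, and $(a_{i+m},w_{i+m},b_{i+m})=(-a_i,w_i,b_i)$. Thus $\hat u_{\theta(0)}=0$.

The empirical loss $\hat L$ replaces each integral in (2) by its Monte Carlo estimate from $N$ independent uniform points. The values of $f$ may carry independent centered noise of bounded variance. All parameters follow $\dot\theta=-\nabla_\theta\hat L(\hat u_\theta)$. The NTK is

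$$K(x,y)=1+\mathrm E[\sigma(w\cdot x+b)\sigma(w\cdot y+b)]+(1+x\cdot y)\,\mathrm E[\sigma'(w\cdot x+b)\sigma'(w\cdot y+b)]. \tag{7}$$

For any kernel whose RKHS $\mathcal H$ embeds in $C^2(\bar\Omega)$, the *physics-informed kernel gradient flow* is

$$\dot u_t=-\nabla_{\mathcal H}L(u_t),\qquad u_0=0. \tag{8}$$

It depends linearly on $f$.

## 3 Main Results

The kernel enters our results through one number.

**Definition 3.1.** Let $K$ be a kernel on a bounded Lipschitz domain $D\subset\mathbb R^d$, with RKHS $\mathcal H$.

(i) $K$ has *order* $s\in(2+\frac d2,\infty)$ if $\mathcal H=H^s(D)$ with equivalent norms. We then set $\|v\|_*=\|v\|_{H^s}$ and $h=h(t)=t^{-1/(2s)}$.

(ii) $K$ has *order* $s=\infty$ if the following two conditions hold with $h=h(t)=(\log t)^{-3/2}$.

- **(K1)** For some $R>0$ and all $v\in\mathcal H$,
$$\|v\|_*:=\sup_\nu\frac{\|\partial^\nu v\|_{L^\infty}}{R^{|\nu|}(|\nu|!)^{3/2}}\le C\|v\|_{\mathcal H}.$$
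- **(K2)** For every real $M\ge2$, every $u\in H^M(D)$ and every $t\ge3$, some $v\in\mathcal H$ satisfies
$$\|v-u\|_{H^2}+t^{-1/2}\|v\|_{\mathcal H}\le C_Mh^{M-2}\|u\|_{H^M}.$$

A kernel of finite order satisfies (K2) for $2\le M\le s$: extend $u$ to $\mathbb R^d$ and discard the frequencies above $1/h$. We show in Lemma 5.1 that the tanh NTK has order $\infty$, and that the ReLU$^k$ NTK has order $k+\frac12$ in the plane.

The *index* of a critical junction or a notch is

$$\gamma_P=\frac{s}{s-\frac12}\Big(\frac12-\frac{\pi}{2\omega_P}\Big),\qquad \gamma_Q=\frac{s}{s-\frac32}\Big(\frac{\pi}{\omega_Q}-\frac12\Big), \tag{9}$$

where both prefactors equal $1$ if $s=\infty$. Since $s>3$, we have $0\le\gamma_P<\frac13$ and $\gamma_Q>0$.

### 3.1 The limit of training

**Theorem 3.2. (Selection rule)** *Let $\Omega$ be a polygon, let $K$ have order $s\in(3,\infty]$, and let $u_t$ solve (8).*

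*(1) For every $f\in L^2(\Omega)$, $L(u_t)\to0$.*

*(2) Let $J\subset\mathcal P\cup\mathcal Q$ have $|\mathcal P|$ elements, each with a strictly smaller index than every element of $(\mathcal P\cup\mathcal Q)\setminus J$. Assume that the functionals $c_j$, $j\in J$, are linearly independent on $\mathcal Z$. For $f\in H^1(\Omega)$, let $u^\dagger$ be the unique element of $u^*+\mathcal Z$ with*

$$c_j(u^\dagger)=0\qquad\text{for all }j\in J.$$

*Then $u_t\to u^\dagger$. More precisely, $\|u_t-u^\dagger\|_{L^2}=O(h^\delta)$ for every $\delta<\gamma^+-\gamma^-$, where*

$$\gamma^-=\max\big(\{0\}\cup\{\gamma_j:j\in J\}\big)\ <\ \gamma^+=\min\big(\{\tfrac13\}\cup\{\gamma_j:j\notin J\}\big).$$

*(3) If $\gamma_P<\gamma_Q$ for all $P\in\mathcal P$ and $Q\in\mathcal Q$, then $u_t\to u^*$ for every $f\in H^1(\Omega)$.*

*(4) If $\gamma_P>\gamma_Q$ and $c_Q(\psi_P)\ne0$ for some pair, then there is $f\in C^\infty(\bar\Omega)$ with*

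$$\inf_{t\ge0}\|u_t-u^*\|_{L^2}>0 .$$

*Consequently the smooth sources for which $u_t\to u^*$ form a proper linear subspace of $C^\infty(\bar\Omega)$.*

### 3.2 A necessary and sufficient condition

The nondegeneracy hypotheses in parts (2) and (4) hold automatically in the classical Zaremba configuration.

**Assumption 3.3.** $V=0$, the polygon is simply connected, and $\Gamma_D$ and $\Gamma_N$ are two complementary arcs.

**Lemma 3.4.** *Under Assumption 3.3, any $|\mathcal P|$ of the functionals $c_j$, $j\in\mathcal P\cup\mathcal Q$, are linearly independent on $\mathcal Z$. Moreover, $c_Q(\psi_P)\neq0$ for all $P\in\mathcal P$ and $Q\in\mathcal Q$.*

The proof is in Appendix D. Together with Theorem 3.2 it gives the following criterion.

**Corollary 3.5. (Angle criterion)** *Let Assumption 3.3 hold and let $K$ have order $s$. If $\mathcal P$ and $\mathcal Q$ are both nonempty, assume that $\max_P\gamma_P\ne\min_Q\gamma_Q$. Then $u_t\to u^*$ for every $f\in C^\infty(\bar\Omega)$ if and only if $\gamma_P<\gamma_Q$ for all $P\in\mathcal P$ and $Q\in\mathcal Q$. Otherwise, convergence to $u^*$ holds only on a proper linear subspace of smooth sources.*

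*Remark* 3.6. The mechanism is a comparison of two costs. Smoothing the true singularity $r^{\alpha_Q}$ at scale $\ell$ leaves a Neumann residual of size $\ell^{\alpha_Q-1/2}$. Smoothing the false singularity $r^{-\alpha_P}$ leaves a Dirichlet residual of size $\ell^{1/2-\alpha_P}$. If the second is cheaper at the scales the kernel can resolve, the flow adds the multiple of $\psi_P$ that cancels the first. The two corners may be far apart.

### 3.3 Divergence in three dimensions

Let $D=\Omega\times(0,1)$. Consider $\Delta u=f$ in $D$, with the Dirichlet condition on $\Gamma_D\times(0,1)$ and the Neumann condition on the rest of $\partial D$. Define $L$ and $u_t$ as before.

**Theorem 3.7.** *Let $\Omega$ satisfy Assumption 3.3 and have exactly one critical junction $P$. Let $K$ have order $s\in(\frac72,\infty]$ on $D$, and assume that $\gamma_Q<\gamma_P$ for some notch $Q$. Then $L(u_t)\to0$ for every $f\in L^2(D)$. However, for all $f$ outside a meagre subset of $C^\infty(\bar D)$,*

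$$\limsup_{t\to\infty}\|u_t-u^*\|_{L^2(D)}=\infty .$$

The proof is in Appendix E.

## 4 Proof of the Main Theorem

We measure functions by

$$[v]_t=\|Av\|+t^{-1/2}\|v\|_* .$$

The proof determines which corner singularities can be approximated at a given cost in this norm. The idea that a regularization bound can compensate for missing stability comes from inverse problems [3].

The first lemma is a standard inequality for convex gradient flows; compare [11].

**Lemma 4.1.** *For every $v\in\mathcal H$ and $t>0$,*

$$L(u_t)^{1/2}+[u_t-v]_t\le C\big(L(v)^{1/2}+t^{-1/2}\|v\|_{\mathcal H}\big).$$

*Proof.* By convexity, $\frac{d}{dt}\|u_t-v\|_{\mathcal H}^2\le2(L(v)-L(u_t))$. Since $L(u_t)$ is nonincreasing,

$$2tL(u_t)+\|u_t-v\|_{\mathcal H}^2\le2tL(v)+\|v\|^2_{\mathcal H}.$$

It remains to use $\|A(u_t-v)\|\le L(u_t)^{1/2}+L(v)^{1/2}$ and $\|\cdot\|_*\le C\|\cdot\|_{\mathcal H}$. $\square$

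The next three lemmata are proved in Appendices A, B and C.

**Lemma 4.2. (Approximation)** *Let $f\in H^1(\Omega)$ and $w\in u^*+\mathcal Z$. Let $0<\gamma<\frac13$, and assume that $\gamma<\gamma_j$ whenever $c_j(w)\ne0$. Then there are $v_t\in\mathcal H$ such that, for large $t$,*

$$L(v_t)^{1/2}+t^{-1/2}\|v_t\|_{\mathcal H}+\|v_t-w\|_{L^2}\le Ch^\gamma .$$

**Lemma 4.3. (Stability modulo $\mathcal Z$)** *For every $v\in C^2(\bar\Omega)$, $\operatorname{dist}_{L^2}(v,\mathcal Z)\le C\|Av\|$.*

**Lemma 4.4. (Rigidity)** *Suppose that, along a sequence $t\to\infty$, we have $[v_t]_t\le Ch^\gamma$ and $v_t\to\psi\in\mathcal Z$ in $L^2$. Then $c_j(\psi)=0$ whenever $\gamma_j<\gamma$.*

The last two combine as follows.

**Corollary 4.5.** *Let $J\subset\mathcal P\cup\mathcal Q$ be such that the $c_j$, $j\in J$, have no common zero in $\mathcal Z\setminus\{0\}$. Put $\gamma^-=\max(\{0\}\cup\{\gamma_j:j\in J\})$. If $[e_t]_t=O(h^\gamma)$, then $\|e_t\|_{L^2}=O(h^\delta)$ for every $\delta<\gamma-\gamma^-$.*

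*Proof.* Otherwise $\|e_t\|_{L^2}\ge h^\delta$ along a sequence $t\to\infty$. The normalized functions $v_t=e_t/\|e_t\|_{L^2}$ satisfy $[v_t]_t\le Ch^{\gamma-\delta}\to0$. By Lemma 4.3 and because $\mathcal Z$ is finite-dimensional, a subsequence converges to a unit vector $\psi\in\mathcal Z$. Since $\gamma-\delta>\gamma^-$, Lemma 4.4 gives $c_j(\psi)=0$ for all $j\in J$. This is a contradiction. $\square$

*Proof.* (**of Theorem 3.2**)

(1) For $f\in H^1$, apply Lemma 4.2 to $w=u^*$ with a small $\gamma>0$, and then Lemma 4.1. The linear maps $f\mapsto Au_t-(f,0,0)$ have norm at most $1$, so the conclusion extends to $L^2$ by density.

(2) The set $J$ carries the $|\mathcal P|$ smallest indices, and all $\gamma_P<\frac13$. Hence $\gamma^-<\gamma^+$. Take $\gamma\in(\gamma^-,\gamma^+)$, and let $v_t$ approximate $w=u^\dagger$ as in Lemma 4.2. By Lemma 4.1, $[u_t-v_t]_t=O(h^\gamma)$. Corollary 4.5 gives $\|u_t-v_t\|_{L^2}=O(h^\delta)$ for $\delta<\gamma-\gamma^-$. Since $\|v_t-u^\dagger\|_{L^2}=O(h^\gamma)$ and $\gamma$ may be close to $\gamma^+$, the claim follows.

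(3) Apply (2) with $J=\mathcal P$. The independence hypothesis holds because $c_P(\psi_{P'})=\delta_{PP'}$, and $u^\dagger=u^*$.

(4) The map $f\mapsto(c_{Q'}(\mathcal Gf))_{Q'\in\mathcal Q}$ is linear and continuous on $W^{1,p_0}$, with finite-dimensional range. It therefore has the same range on the dense subspace $C^\infty(\bar\Omega)$. By (4), it sends $\mathcal LS_{P,-\alpha_P}$ to $(-c_{Q'}(\psi_P))_{Q'}$. So there is a smooth $f$ for which $w=u^*+\psi_P$ satisfies $c_j(w)=0$ for every $j\ne P$.

Take $\gamma\in(\gamma_Q,\gamma_P)$, and let $v_t$ approximate $w$ as in Lemma 4.2. Then $[v_t-u_t]_t=O(h^\gamma)$ by Lemma 4.1. If $u_t\to u^*$ along a sequence $t\to\infty$, then $v_t-u_t\to\psi_P$. Lemma 4.4 would give $c_Q(\psi_P)=0$, contrary to the hypothesis. Hence $\liminf_{t\to\infty}\|u_t-u^*\|_{L^2}>0$.

Finally, $c_Q(u^*)\ne0$, so $u^*\notin C^1(\bar\Omega)$ and $u_t\neq u^*$ for every finite $t$. Continuity in $t$ shows that the infimum is positive. The last assertion follows from linearity in $f$. $\square$

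*Remark* 4.6. If $\omega_P>\pi$, Lemma 4.2 shows that every function $u^*+c\psi_P$, including $u^*$, is a limit of elements of $\mathcal H$ whose loss tends to zero. Thus part (3) cannot follow from a bound of the error by the loss, and part (4) is not caused by a lack of expressive power.

## 5 Results on PINN

Two more lemmata connect the kernel flow with the network. They are proved in Appendices F and G.

**Lemma 5.1. (Order of the NTK)** *On a bounded Lipschitz domain in $\mathbb R^d$, the kernel (7) has order $k+\frac{d-1}2$ for $\sigma=\mathrm{ReLU}^k$ with $k\ge4$. It has order $\infty$ for $\sigma=\tanh$, and so does the fully connected tanh NTK of any fixed greater depth.*

**Lemma 5.2.** *Let $\sigma$ be $\tanh$ or $\mathrm{ReLU}^k$ with $k\ge4$. Let $f\in L^2$, let $u_t$ be the flow of the kernel (7), and let $T=T(N)=o(\sqrt N)$. There is $m_0(N)$ such that, for widths $m\ge m_0(N)$,*

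$$\sup_{t\le T}\|\hat u_{\theta(t)}-u_t\|_{C^2}\to0\quad\text{in probability as }N\to\infty .$$

*This holds on polygons and on prisms. It also holds for nonuniform sampling when $L$ is the corresponding population loss.*

Combining them with Theorem 3.2 gives our result for networks.

**Theorem 5.3. (Limit of the PINN)** *Let $\Omega$ be a polygon. Train the network (6) as in Lemma 5.2, with $T\to\infty$. Put $s=\infty$ for $\tanh$ and $s=k+\frac12$ for $\mathrm{ReLU}^k$. Then $L(\hat u_{\theta(T)})\to0$ in probability.*

*Under the hypotheses of Theorem 3.2(2) or (3), $\hat u_{\theta(T)}$ converges in probability to $u^\dagger$ or $u^*$, respectively. For the source in Theorem 3.2(4), there is $c>0$ such that*

$$\mathbb P\Big(\inf_{t\le T}\|\hat u_{\theta(t)}-u^*\|_{L^2}\ge c\Big)\to1 .$$

For tanh, the condition $\gamma_P<\gamma_Q$ is (3). For ReLU$^k$ it reads

$$(k-1)\Big(1-\frac\pi{\omega_P}\Big)<k\Big(\frac{2\pi}{\omega_Q}-1\Big).$$

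If $\omega_P=\omega_Q$, the threshold angle is $\frac{3\pi}2$ for tanh and $\frac{3k-1}{2k-1}\pi$ for ReLU$^k$. For instance, suppose that Assumption 3.3 holds with one critical junction and one notch, both of $280^\circ$. Then the ReLU$^4$ network learns the solution, whereas the tanh network generically does not.

### 5.1 A positive example

The arcsine law is a familiar device for stabilizing polynomial least squares [6]. Here it suppresses the spurious solutions at every angle.

**Proposition 5.4.** *Let $\Omega$ be any polygon. In (2), replace arc length on each Dirichlet edge by the arcsine law of that edge. Then, for $f\in L^2(\Omega)$,*

$$\|v-u^*\|_{L^2}^2\le CL(v)\qquad\text{for all }v\in C^2(\bar\Omega).$$

*For every kernel of order $s\in(3,\infty]$, the flow (8) converges to $u^*$. So does the network, trained as in Lemma 5.2 with $T\to\infty$.*

The proof is in Appendix B.

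### 5.2 A negative example

Cut two disjoint symmetric V-shaped grooves of opening $30^\circ$ into the sides of a square, and call their tips $P$ and $Q$. Let $\Gamma_D$ be one face of the first groove, let all other edges be Neumann, and take $\mathcal L=\Delta$.

Here $\mathcal P=\{P\}$, $\mathcal Q=\{Q\}$ and $\omega_P=\omega_Q=11\pi/6$. For every order $s>3$ we have $\gamma_Q<\frac2{22}<\frac5{22}\le\gamma_P$. Theorem 3.2(2) and Lemma 3.4 give, for all $f\in H^1$,

$$u_t\to u^*-\frac{c_Q(u^*)}{c_Q(\psi_P)}\,\psi_P .$$

Whatever the source, the limit has stress intensity factor zero at $Q$.

For an explicit case, use the polar coordinates at $P$ and set

$$w=\chi(r)\,r^{-3/11}\cos(3\varphi/11),\qquad f=\Delta w\in C^\infty(\bar\Omega).$$

By (4), $w=u^*+\psi_P$, and clearly $c_Q(w)=0$. Hence the PINN converges to $w$. This function is unbounded at $P$ and vanishes outside a small disc around $P$. The true solution is bounded, and the error $w-u^*=\psi_P$ is strictly positive throughout $\Omega$ (Appendix D).

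## 6 Discussion and Conclusion

Consistency and convergence to the solution are different properties, already for Poisson's equation. On polygons with mixed conditions, the first always holds for the kernels considered here. The second depends on a competition between corners, whose outcome can change with the activation function.

Several cases remain open. The criterion does not cover equality in (3), which occurs when both angles equal $3\pi/2$. Outside Assumption 3.3, the failure result needs the nondegeneracy condition in Theorem 3.2(4). For deep tanh networks we treat the kernel flow only, and we do not analyze feature learning. The results are asymptotic, and our rate for tanh is logarithmic in the training time.

## A Proof of Lemma 4.2

We approximate each term of (5) separately. Every singular term $S$ satisfies the homogeneous boundary conditions, so $AS=(\mathcal LS,0,0)$, and the images under $A$ of all the terms add up to $(f,0,0)$. For $w_0$, condition (K2) with $M=\frac73$ gives the bound $Ch^{1/3}$.

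Let $S=S_{j,a}$ be a singular term with nonzero coefficient. Set

$$\beta=-\tfrac12\ \text{ if the edge }\varphi=\omega_j\text{ is Dirichlet},\qquad \beta=\tfrac12\ \text{ if it is Neumann}. \tag{10}$$

Put $\gamma_S=(a-\beta)s/(s-1-\beta)$, which means $a-\beta$ if $s=\infty$. If $j\in\mathcal P\cup\mathcal Q$ and $a=a_j$, then $\gamma_S=\gamma_j$. For every other term, $\gamma_S\ge a-\beta>\frac12$. In all cases $\gamma_S>\gamma>0$ and $\beta<a<\frac32$.

**Smoothing the singularity.** Define

$$\eta(z)=1-\big(1-\exp(-z^{-1/5})\big)^{20}.$$

On a neighbourhood of the angular range $[0,\omega_j]$ we have $\operatorname{Re}z^{-1/5}\ge cr^{-1/5}$. There $\eta$ is holomorphic, vanishes to infinite order at $0$, and satisfies $|\eta-1|\le C(1+r)^{-4}$. It is real on $\varphi=0$.

Let $S^\ell$ be obtained from $S$ by replacing $z^a$ with $z^a\eta(z/\ell)$. Cauchy's estimates give

$$|\nabla^i(S^\ell-S)|\le C_i\,r^{a-i}(1+r/\ell)^{-4},\qquad |\nabla^iS^\ell|\le C_i\,(r+\ell)^{a-i}. \tag{11}$$

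The difference $S^\ell-S$ is harmonic where $\chi$ is constant, and its Laplacian is $O(\ell^4)$ elsewhere. Hence

$$\|S^\ell-S\|_{L^2}+\|\mathcal L(S^\ell-S)\|_{L^2}\le C\ell^{a+1}.$$

The boundary condition on $\varphi=0$ holds exactly, because $z^a\eta(z/\ell)$ is real there. On $\varphi=\omega_j$, the first bound in (11) gives a residual of size $C\ell^{a+1/2}$ in the Dirichlet case and $C\ell^{a-1/2}$ in the Neumann case. Altogether, using interpolation for noninteger $M$,

$$\|A(S^\ell-S)\|+\|S^\ell-S\|_{L^2}\le C\ell^{a-\beta},\qquad \|S^\ell\|_{H^M}\le C_M\ell^{a+1-M}\quad(M\ge3). \tag{12}$$

**Finite order.** Take $v_t=S^\ell$ with $\ell^{s-1-\beta}=t^{-1/2}$. By (12), all three required quantities are $O(\ell^{a-\beta})=O(h^{\gamma_S})$.

**Infinite order.** Take $\ell=h^{1-\epsilon}$, with $\epsilon>0$ so small that $(1-\epsilon)\gamma_S\ge\gamma$. Apply (K2) to $S^\ell$ with $M\ge\max(3,2/\epsilon)$. The additional cost is at most

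$$Ch^{M-2}\ell^{a+1-M}=Ch^{\epsilon M-2}\ell^{a+1}\le C\ell^{a-\beta}\le Ch^\gamma .$$

Summing over the terms of (5) proves the lemma. $\square$

## B Proofs of Lemma 4.3 and Proposition 5.4

Let $g\in L^2(\Omega)$ and $\zeta=\mathcal Gg$. Apply Theorem 2.1 with $i=0$ and an admissible $p\in(\frac43,2)$, and write

$$\zeta=\zeta_0+\sum b_{j,\lambda}S_{j,\lambda}.$$

Since $p>\frac43$, the trace theorem gives $\|\nabla\zeta_0\|_{L^2(\partial\Omega)}\le C\|g\|_{L^2}$. Also $\zeta\in W^{2,q}$ for some $q>1$, so Green's formula applies:

$$\int_\Omega vg=\int_\Omega\zeta\,\mathcal Lv+\int_{\Gamma_D}v\,\partial_n\zeta-\int_{\Gamma_N}\zeta\,\partial_nv\qquad\text{for }v\in C^2(\bar\Omega). \tag{13}$$

We recall the classical formula for the coefficient $b_{P,\alpha_P}$. Write $\alpha=\alpha_P$ and $S=S_{P,-\alpha}$. By the symmetry of $\mathcal G$ and Green's formula outside a small disc at $P$,

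$$\int_\Omega g\psi_P=\int_\Omega(S\,\mathcal L\zeta-\zeta\,\mathcal LS)=\lim_{\epsilon\to0}\int_0^{\omega_P}\big(\zeta\,r\partial_rS-S\,r\partial_r\zeta\big)\big|_{r=\epsilon}\,d\varphi=-\frac\pi2\,b_{P,\alpha}. \tag{14}$$

To justify the last equality, note that $\zeta_0(P)=0$. By Sobolev embedding, the mean of $|\zeta_0|+r|\nabla\zeta_0|$ over $\epsilon<r<2\epsilon$ is $O(\epsilon^{2-2/p})$. Since $2-2/p>\frac12\ge\alpha$, the function $\zeta_0$ contributes nothing to the limit. Neither do the terms with $\lambda>\alpha$.

*Proof of Lemma 4.3.* Let $g\perp\mathcal Z$. By (14), only exponents $\lambda>\frac12$ occur in $\zeta$. Therefore $\|\partial_n\zeta\|_{L^2(\Gamma_D)}\le C\|g\|_{L^2}$, and (13) gives $|\int vg|\le C\|Av\|\,\|g\|_{L^2}$. Take the supremum over unit vectors $g\perp\mathcal Z$. $\square$

*Proof of Proposition 5.4.* The arcsine density is comparable to $r^{-1/2}$, where $r$ is the distance to the nearest vertex. Every exponent exceeds $\frac14$, so for every $g\in L^2$,

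$$\int_{\Gamma_D}|\partial_n\zeta|^2\,r^{1/2}\le C\|g\|_{L^2}^2 .$$

Subtract $\int u^*g=\int\zeta f$ from (13) and apply the Cauchy–Schwarz inequality with this weight. This proves the stability estimate.

For $f\in H^1$, the approximants of $u^*$ from Appendix A converge uniformly. Indeed, all exponents involved are positive, and $H^2\subset C(\bar\Omega)$. Their modified loss therefore tends to zero. The proof of Theorem 3.2(1) now gives $L(u_t)\to0$ for all $f\in L^2$. The stability estimate and Lemma 5.2 finish the proof. $\square$

## C Proof of Lemma 4.4

Fix $j\in\mathcal P\cup\mathcal Q$ with $\gamma_j<\gamma$. Place this vertex at the origin, write $\omega,\alpha,a$ for $\omega_j,\alpha_j,a_j$, and take $\beta$ from (10). Let $U_\varrho$ denote the sector of radius $\varrho$. Fix a closed disc $B$ inside the open cone $\omega-\pi<\varphi<\pi$.

Write $v=v_t$ and $e=v-\psi$. Then $e\to0$ and $\Delta e=\mathcal Lv+Ve\to0$ in $L^2$. The function $e$ has the same boundary data as $v$, and it is $C^2$ up to the open edges.

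The plan is to show that a rescaling of $v$ converges to $c_j(\psi)\operatorname{Re}z^a$, and then that this limit is a polynomial. Since $a$ is not an integer, this forces $c_j(\psi)=0$.

### C.1 The rescaled limit

**Claim.** *Let $\beta-\frac14<\beta'<\beta$, and let $\ell=\ell(t)\to0$ satisfy*

$$h^\gamma\ell^{\beta'-a}\to0 . \tag{15}$$

*Then there are constants $k_t$, equal to zero if $j\in\mathcal P$, such that*

$$W_t(x):=\ell^{-a}\big(v(\ell x)-k_t\big)\to c_j(\psi)\operatorname{Re}z^a\quad\text{in }L^2(B).$$

*Proof.* Let $\lambda$ run over the exponents of $j$, together with $0$ if $j$ is a notch. The functions $\cos\lambda\varphi$ form an orthogonal basis of $L^2(0,\omega)$. Put $m_\lambda(r)=\int_0^\omega e\cos\lambda\varphi\,d\varphi$. Two integrations by parts give

$$(r\partial_r)^2m_\lambda-\lambda^2m_\lambda=q_\lambda+q_\lambda', \tag{16}$$

where

$$q_\lambda=-\big[\partial_\varphi e\,\cos\lambda\varphi+\lambda e\sin\lambda\varphi\big]_0^\omega,\qquad q'_\lambda=r^2\int_0^\omega\Delta e\,\cos\lambda\varphi\,d\varphi .$$

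Let $\|q\|_b^2=\int_0^\rho|r^{-b}q|^2\,dr/r$; for functions on $U_\rho$ we integrate in $\varphi$ as well. The only nonzero terms in $q_\lambda$ are $\pm r\partial_nv$ on Neumann edges and $\pm\lambda v$ on the Dirichlet edge. Fix $\beta''\in(\alpha,1)$ that is not an exponent. Then

$$\|q_\lambda\|_{\beta'}\le C\|q_\lambda\|_\beta\le C(1+\lambda)\|Av\|,\qquad \|q'_\lambda\|_{\beta''}\le C\|q'_\lambda\|_1\le C\|\Delta e\|_{L^2}.$$

If $|b|\ne\lambda$, the equation $(r\partial_r)^2y-\lambda^2y=q$ has a solution with

$$\|y\|_b\le\frac{\|q\|_b}{|\lambda^2-b^2|}.$$

To obtain it, extend $q$ by zero, take the Fourier transform of $r^{-b}q$ in the variable $\log r$, and use $|(b+i\xi)^2-\lambda^2|\ge|b^2-\lambda^2|$.

Neither $|\beta'|$ nor $\beta''$ is one of the numbers $\lambda$. We solve in this way for $q_\lambda$ with $b=\beta'$ and for $q'_\lambda$ with $b=\beta''$. Since $\sum_\lambda(1+\lambda)^{-2}<\infty$, these solutions are the angular coefficients of functions $Y$ and $Y'$ on $U_\rho$ with

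$$\|Y\|_{\beta'}\le Ch^\gamma,\qquad \|Y'\|_{\beta''}\to0 . \tag{17}$$

The remainder $g=e-Y-Y'$ tends to zero in $L^2(U_\rho)$. Its coefficients solve the homogeneous form of (16). They are thus combinations of $r^{\lambda}$ and $r^{-\lambda}$, or of $1$ and $\log r$ when $\lambda=0$. For each fixed $t$, the behaviour of $e$ at the vertex excludes all but one of the unbounded terms:

- At a notch, $e$ is bounded and $\beta'>0$. So no negative power and no logarithm can occur.
- At a critical junction, $e=O(r^{-1/2})$, so $\|g\|_{\beta'}<\infty$. Here $\beta'>-\frac34$, and every exponent other than $\alpha$ exceeds $\frac34$. So the only possible negative power is $r^{-\alpha}=r^a$.

By orthogonality, the coefficient of $r^\lambda$ is at most $C(1+\lambda)^{1/2}\rho^{-\lambda}\|g\|_{L^2}$, and that of $r^{-\alpha}$ is at most $C\|g\|_{L^2}$. Summing the series gives

$$|g-g_0|\le Cr^a\|g\|_{L^2(U_\rho)}\quad\text{on }U_{\rho/2},$$

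where $g_0$ is the constant term, absent at a junction. Hence $\ell^{-a}(g(\ell\,\cdot)-g_0)\to0$ on $B$.

By (17) and scaling,

$$\ell^{-a}\|(Y+Y')(\ell\,\cdot)\|_{L^2(B)}\le C\big(h^\gamma\ell^{\beta'-a}+\ell^{\beta''-a}\big)\to0 .$$

Finally, (5) shows that $\ell^{-a}\psi(\ell\,\cdot)\to c_j(\psi)\operatorname{Re}z^a$ on $B$, after subtracting $\psi(0)$ from $\psi$ at a notch. Since $v=\psi+g+Y+Y'$, the claim follows. $\square$

### C.2 Finite order

Choose $\ell$ by $\ell^{s-1-\beta}=t^{-1/2}$, so that $\ell^{a-\beta}=h^{\gamma_j}$. Condition (15) holds if $\beta'$ is close enough to $\beta$. The top-order Sobolev–Slobodeckij seminorm satisfies

$$|W_t|_{H^s(B)}\le C\ell^{s-1-a}\|v\|_*\le C\ell^{s-1-a}t^{1/2}h^\gamma=Ch^{\gamma-\gamma_j}\to0 .$$

So the limit of $W_t$ is a polynomial, as required.

### C.3 Infinite order

Here $\|v\|_*\le Ct^{1/2}$. Put $n=\lceil\log t\rceil$ and $\varrho=(2\mathrm eR\sqrt{n+1})^{-1}$, so that $\varrho/n\asymp h$. Let $\mathcal T$ be the Taylor polynomial of $v$ of degree $n$ at the vertex.

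For a fixed order $M=|\nu|$, Taylor's formula along rays gives, on $U_\varrho$,

$$|\partial^\nu(v-\mathcal T)|\le Ct^{1/2}\Big(\frac{n+1}{2\varrho}\Big)^M(2R\varrho)^{n+1}\sqrt{(n+1)!}\le C_Mt^{-1/2}h^{-M}\to0. \tag{18}$$

In particular $\|\mathcal T\|_{L^2(U_\varrho)}\le C$.

Markov's inequality on the two convex halves of $U_\varrho$ gives $|\nabla\mathcal T|\le Cn^2\varrho^{-1}\sup_{U_\varrho}|\mathcal T|$. So $|\mathcal T|$ exceeds half its supremum on a set of area at least $c(\varrho/n^2)^2$. It follows that

$$\sup_{U_\varrho}|\mathcal T|\le Cn^2\varrho^{-1}\le Ch^{-2}. \tag{19}$$

*The case $\omega=\pi$.* Then $a=\beta=-\frac12$. Take $\ell=h^5$, and take $\beta'$ close enough to $\beta$ for (15) to hold. By (18) and (19), $|W_t|\le Ch^{5/2-2}\to0$ on $B$. Hence $c_j(\psi)=0$.

*The case $\omega>\pi$.* Take $\ell=h^{1+\epsilon}$. Since $a-\beta=\gamma_j<\gamma$, condition (15) holds when $\epsilon>0$ and $\beta-\beta'$ are small.

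Let $x\in\ell B$ and $0\le\vartheta\le\omega-\pi$. The half-plane $\vartheta<\varphi<\vartheta+\pi$ contains $x$ and lies in the infinite sector. Therefore the segment $x+[-\varrho/2,\varrho/2]\,e^{i\vartheta}$ lies in $U_\varrho$ for large $t$.

Bernstein's inequality at the midpoint of this segment, together with (19), bounds the $M$-th derivative of $\mathcal T$ in the direction $e^{i\vartheta}$ by $C_M(n/\varrho)^Mh^{-2}$. Derivatives in $M+1$ distinct directions determine all partial derivatives of order $M$. With (18), we obtain

$$\sup_B|\nabla^MW_t|\le C_M\,\ell^{M-a}h^{-M-2}=C_M\,h^{\epsilon M-(1+\epsilon)a-2}.$$

This tends to zero for large $M$, so the limit of $W_t$ is again a polynomial. The proof of Lemma 4.4 is complete. $\square$

## D Proof of Lemma 3.4

Let $F$ map $\Omega$ conformally onto the first quadrant, sending $\Gamma_N$ to the positive real axis and $\Gamma_D$ to the positive imaginary axis. Denote the two junctions by $P_0=F^{-1}(0)$ and $P_\infty=F^{-1}(\infty)$.

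Near $P_0$, Schwarz reflection in the variable $z^{\alpha}$, with $\alpha=\alpha_{P_0}$, gives $F=d_0z^\alpha+O(r^{3\alpha})$ with $d_0>0$. The same holds for $1/\bar F$ near $P_\infty$.

The function $\operatorname{Re}(1/F)$ is harmonic and satisfies the homogeneous boundary conditions. It differs from $d_0^{-1}S_{P_0,-\alpha}$ by a function in $H^1$. By uniqueness of weak solutions, $\psi_{P_0}$ is a positive multiple of $\operatorname{Re}(1/F)$ if $P_0\in\mathcal P$. Likewise $\psi_{P_\infty}$ is a positive multiple of $\operatorname{Re}F$ if $P_\infty\in\mathcal P$. In particular these functions are positive in $\Omega$.

At a notch, reflection gives $F=F(Q)+d_Qz^{\alpha_Q}+O(r^{2\alpha_Q})$, where $F(Q)>0$ and $d_Q$ is real and nonzero. So on the function $b\operatorname{Re}F+b'\operatorname{Re}(1/F)$, the functionals $c_{P_\infty}$, $c_{P_0}$ and $c_Q$ are nonzero multiples of

$$b,\qquad b',\qquad b-b'F(Q)^{-2},$$

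respectively. The numbers $F(Q)$ are distinct, so any two of these linear forms are independent. Each form attached to a notch is nonzero on both coordinate axes. This proves the lemma for $|\mathcal P|=2$ and for $|\mathcal P|=1$, and the case $\mathcal P=\emptyset$ is trivial. $\square$

## E Proof of Theorem 3.7

For $\kappa\in\{0,\pi,2\pi,\dots\}$, consider the planar problem with $V=\kappa^2$, and denote its spurious solution by $\psi^\kappa$.

**Consistency.** In Appendix A, multiply $w_0$ and $S^\ell$ by $\cos\kappa x_3$ before passing to $\mathcal H$. The products satisfy the Neumann condition on the top and bottom of $D$. Thus Lemma 4.2 holds on $D$ for $w\cos\kappa x_3$, with source $f\cos\kappa x_3$. Such sources span a dense subspace of $L^2(D)$. The proof of Theorem 3.2(1) gives $L(u_t)\to0$.

**The limit of one mode.** Let $\kappa>0$, let $\alpha=\alpha_P$, and let $\mathsf K_\alpha$ be the modified Bessel function of the second kind. In the coordinates at $P$, set

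$$w_\kappa=\chi(r)\,\mathsf K_\alpha(\kappa r)\cos\alpha\varphi,\qquad f_\kappa=(\Delta-\kappa^2)w_\kappa .$$

The source $f_\kappa$ is smooth and supported in $\rho/2\le r\le\rho$. Near zero, $\mathsf K_\alpha(x)=cx^{-\alpha}+c'x^\alpha+O(x^{2-\alpha})$. Hence $w_\kappa\in\mathcal Gf_\kappa+\mathbb R\psi^\kappa$, and its coefficients at all notches vanish. Scaling and the exponential decay of $\mathsf K_\alpha$ give

$$\|w_\kappa\|_{L^2}\ge c/\kappa,\qquad \|f_\kappa\cos\kappa x_3\|_{C^i(\bar D)}\le C_i\,e^{-\kappa\rho/4}\quad\text{for every }i. \tag{20}$$

Run the flow with source $f_\kappa\cos\kappa x_3$. Take $\gamma\in(\gamma_Q,\gamma_P)$, and let $v_t$ approximate $w_\kappa\cos\kappa x_3$ as above. By Lemma 4.1, $[u_t-v_t]_t=O(h^\gamma)$.

Put $\Pi e=2\int_0^1e\cos\kappa x_3\,dx_3$. Then

$$(\Delta-\kappa^2)\Pi e=\Pi\Delta e-2\big[\partial_3e\,\cos\kappa x_3\big]_0^1,$$

and the last term is controlled by the Neumann residual. Hence $[\Pi e]_t\le C_\kappa[e]_t$, where the left side is taken on $\Omega$ with the same $s$ or $R$.

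Lemmata 4.3 and 4.4 involve the norm $\|\cdot\|_*$ but not the kernel. We may therefore apply Corollary 4.5 to $\Pi(u_t-v_t)$ with $J=\{Q\}$. This gives

$$\Pi u_t\to w_\kappa\quad\text{in }L^2(\Omega),\qquad\text{provided that }c_Q(\psi^\kappa)\ne0 . \tag{21}$$

**Infinitely many modes are nondegenerate.** Let $R_\kappa=(\Delta-\kappa^2)^{-1}$ with the mixed boundary conditions, now for complex $\kappa$. By Theorem 2.1 with $i=0$ and $p$ near $2$, the coefficient $\mathcal C(g)$ of $S_{Q,\alpha_Q}$ in $R_0g$ is a bounded functional of $g\in L^2$. Since $\psi^\kappa=\psi^0+\kappa^2R_\kappa\psi^0$,

$$c_Q(\psi^\kappa)=c_Q(\psi^0)+\kappa^2\,\mathcal C\big(\psi^0+\kappa^2R_\kappa\psi^0\big).$$

The right side is holomorphic near $0$ and on $\operatorname{Re}\kappa>0$. It is nonzero at $0$ by Lemma 3.4. On $\operatorname{Re}\kappa\ge1$ the spectral theorem gives $\|R_\kappa\|\le1$, so it is $O(|\kappa|^4)$ there.

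By the Blaschke condition, its real zeros $\kappa\ge2$ satisfy $\sum1/\kappa<\infty$. Hence (21) applies to infinitely many multiples of $\pi$.

**Conclusion.** Suppose that $\sup_t\|u_t\|_{L^2}<\infty$ for a nonmeagre set of $f\in C^\infty(\bar D)$. The Banach–Steinhaus theorem gives $C$ and $i$ such that $\sup_t\|u_t\|_{L^2}\le C\|f\|_{C^i}$ for all smooth $f$. By (20) and (21), we get $1/\kappa\le Ce^{-\kappa\rho/4}$ for arbitrarily large $\kappa$, which is impossible. Since $u_t$ is bounded on bounded time intervals, the theorem follows. $\square$

## F Proof of Lemma 5.1

### F.1 ReLU$^k$

By [15, Theorem 2.5], the kernel

$$\int_{\mathbb S^d}\mathrm{ReLU}^k(w\cdot x+b)\,\mathrm{ReLU}^k(w\cdot y+b)\,d(w,b)$$

has RKHS $H^{k+(d+1)/2}(D)$, with equivalent norms. By homogeneity, the Gaussian average is a constant multiple of this kernel.

Put $s=k+\frac{d-1}2$, and apply this fact to $\sigma$ and to $\sigma'=k\,\mathrm{ReLU}^{k-1}$. The RKHS of (7) is then $\mathbb R+H^{s+1}+H^s+\sum_ix_iH^s=H^s$.

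### F.2 Condition (K1) for tanh

Let $G^1=K^1=1+x\cdot y$. With $g$ a centered Gaussian process of covariance $G^l$, the deeper kernels are

$$G^{l+1}=1+\mathrm E[\sigma(g(x))\sigma(g(y))],\qquad K^{l+1}=G^{l+1}+K^l\,\mathrm E[\sigma'(g(x))\sigma'(g(y))].$$

The kernel (7) is $K^2$.

Call a kernel *tame* if it has a smooth feature map $\Phi$ with $\|\partial_e^n\Phi(x)\|\le C^{n+1}(n!)^{3/2}$ for all $n$, all unit vectors $e$ and all $x\in\bar D$. A tame kernel satisfies (K1), by the Cauchy–Schwarz inequality and polarization. Sums and products of tame kernels are tame, by the Leibniz rule.

Suppose that $G^l$ is tame, and let $\varsigma$ be $\sigma$ or $\sigma'$. Cauchy's estimates give $|\varsigma^{(k)}|\le Ck!$ on $\mathbb R$. Faà di Bruno's formula reads

$$\frac{\partial_e^n\varsigma(g)}{n!}=\sum_{k=1}^n\frac{\varsigma^{(k)}(g)}{k!}\sum_{\substack{n_1+\dots+n_k=n\\ n_i\ge1}}\ \prod_{i=1}^k\frac{\partial_e^{n_i}g}{n_i!}.$$

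By Hölder's inequality and Gaussian moment bounds, each product has $L^2$ norm at most $(2k)^{k/2}C^{n+k}\prod_i(n_i!)^{1/2}$. Since $k^k\le\mathrm e^kk!$ and $k!\prod_in_i!\le n!$, this is at most $C_1^n(n!)^{1/2}$. There are $2^{n-1}$ products, so the kernel $\mathrm E[\varsigma(g(x))\varsigma(g(y))]$ is tame. By induction, every $K^l$ is tame.

### F.3 Condition (K2) for tanh

We begin with $K^2$. It dominates $\mathrm E[\sigma'(w\cdot x+b)\sigma'(w\cdot y+b)]$ in the positive-definite order. Hence

$$v(x)=\iint q(w,b)\,\sigma'(w\cdot x+b)\,dw\,db\quad\Longrightarrow\quad\|v\|^2_{\mathcal H}\le C\iint q^2e^{(|w|^2+b^2)/2}. \tag{22}$$

Let $D\subset\{|x|\le R_0\}$, let $\tau\ge1$, and put $b_*=(R_0+2)\sqrt\tau$. The window

$$\Theta(b)=\pi^{-1/2}\int_{-b_*}^{b_*}e^{-(b-b')^2}db'$$

is entire and satisfies $\int\Theta^2e^{b^2/2}\,db\le Ce^{C\tau}$. On the strip $|\operatorname{Im}b|\le\pi$ it is bounded, and there $|\Theta-1|\le Ce^{-\tau}$ if $|\operatorname{Re}b|\le b_*-\sqrt\tau$.

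Define

$$E_\tau(y)=\frac{\sinh(\pi\tau/2)}{\pi\tau}\int_{\mathbb R}\sigma'(y+b)\,e^{-i\tau b}\,\Theta(b)\,db .$$

With $\Theta$ replaced by $1$, this equals $e^{i\tau y}$. We estimate the difference and its first two derivatives for $|y|\le R_0\sqrt\tau$ by moving the contour to $\operatorname{Im}b=-\pi$.

The shifted integral is $O(e^{-\pi\tau})$. The contour crosses one pole, at $b=-y-i\pi/2$, of order at most $4$. Its residue is $O(\tau^3e^{-\pi\tau/2}e^{-\tau})$, because $\Theta-1$ is $O(e^{-\tau})$ on the unit disc around it. Therefore

$$\|E_\tau-e^{i\tau y}\|_{C^2(|y|\le R_0\sqrt\tau)}\le C\tau^3e^{-\tau}.$$

Extend $u\in H^M(D)$ to $\mathbb R^d$, write $u=\int\hat u(\xi)e^{i\xi\cdot x}d\xi$, and set

$$v(x)=\operatorname{Re}\int_{|\xi|\le\tau^{3/2}}\hat u(\xi)\,E_\tau(\xi\cdot x/\tau)\,d\xi .$$

This function has the form (22), with $w=\xi/\tau$ and $|w|\le\sqrt\tau$. It follows that

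$$\|v\|_{\mathcal H}\le Ce^{C_2\tau}\|u\|_{H^M},\qquad \|v-u\|_{H^2(D)}\le C\big(\tau^{-3(M-2)/2}+\tau^Ce^{-\tau}\big)\|u\|_{H^M}.$$

The choice $\tau=\max(1,\log t/(4C_2))$ gives (K2).

For greater depth, the function $\mu(x)=\mathrm E\,\sigma'(g(x))$ is smooth and positive. By the Schur product theorem, $K^{l+1}$ dominates $\mu(x)\mu(y)K^l(x,y)$. So multiplication by $\mu$ maps the RKHS of $K^l$ boundedly into that of $K^{l+1}$. Applying (K2) for $K^l$ to $u/\mu$ proves (K2) for $K^{l+1}$. $\square$

## G Proof of Lemma 5.2

**Finitely many samples.** Let $\hat u_t$ be the gradient flow of $\hat L$ in $\mathcal H$, started at zero. Since $\hat L$ is convex, its gradient is monotone, and so

$$\|\hat u_t-u_t\|_{\mathcal H}\le\int_0^t\|\nabla\hat L(u_\tau)-\nabla L(u_\tau)\|_{\mathcal H}\,d\tau .$$

The function $u_\tau$ is deterministic. The difference of gradients is therefore a sum of at most three centered averages of $N$ independent terms. Before centering, each term is a residual times the representer of a pointwise functional of order at most two. These representers are uniformly bounded in $\mathcal H$.

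The second moment of the integrand is thus at most $C(L(u_\tau)+1)/N\le C/N$. Consequently

$$\mathrm E\sup_{t\le T}\|\hat u_t-u_t\|_{\mathcal H}\le CT/\sqrt N\to0 .$$

**Finite width.** This step is the lazy training argument [4, 5]. Fix the data and $T$. The energy identity of the gradient flow gives $|\theta(t)-\theta(0)|^2\le T\hat L(0)$ for $t\le T$.

With $\theta_i=(a_i,w_i,b_i)$, the tangent kernel of the network has the form

$$K_\theta(x,y)=1+\frac1{2m}\sum_{i=1}^{2m}\mathsf k(\theta_i;x,y).$$

Let $\|\cdot\|_{2,2}$ be the supremum norm of all derivatives of order at most two in each of $x$ and $y$. For our activations, $\sigma'''$ is locally Lipschitz with a polynomially growing constant. So, for some $q$,

$$\|K_{\theta(t)}-K_{\theta(0)}\|_{2,2}\le\frac Cm\sum_i(1+|\theta_i(0)|)^q\,|\theta_i(t)-\theta_i(0)| .$$

By the Cauchy–Schwarz inequality, this is $O(m^{-1/2})$ in probability, uniformly for $t\le T$. The law of large numbers in a separable Banach space gives $\|K_{\theta(0)}-K\|_{2,2}\to0$.

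The functions $\hat u_{\theta(t)}$ and $\hat u_t$ start at zero and solve the same affine differential equation in $C^2$, with kernels $K_{\theta(t)}$ and $K$ respectively. Grönwall's inequality gives

$$\sup_{t\le T}\|\hat u_{\theta(t)}-\hat u_t\|_{C^2}\to0\quad\text{in probability as }m\to\infty .$$

By dominated convergence, this remains true when the data are random. Choose $m_0(N)$ so that, for $m\ge m_0(N)$, this supremum exceeds $1/N$ with probability at most $1/N$. Together with the first step, this proves the lemma. $\square$
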